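# Rate Certificates for a Unique Equilibrium of the Power Control Game in Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Uncoordinated cognitive radio (CR) users observe their own rates, but the usual conditions for a unique power control equilibrium involve cross gains that they do not know. This paper asks when the rates observed at one equilibrium prove that there is no other. We consider $N$ CR users on one band, with powers chosen from intervals and a common price for the average interference at each primary user (PU). Fading is arbitrary, and the effective rate $R_k=-\log_2\mathrm E[2^{-r_k}]$ replaces the instantaneous rate $r_k$. With one PU, the rates certify uniqueness exactly when $2^{-R_j}+2^{-R_k}\le1$ for every pair of users, so one bit/s/Hz per user is enough for any $N$. With any number of PUs, the Kraft-type inequality $\sum_k2^{-R_k}\le1$ suffices. With two or more PUs, the least common effective signal-to-interference-plus-noise ratio (SINR) that certifies uniqueness lies between $N/\varphi^5$ and $N/\varphi^5+2$, where $\varphi$ is the golden ratio. If the SINR bound holds at every feasible power profile, the threshold drops to about $\sqrt{N/8}$, and we find it exactly. Under each of the multi-PU conditions, for independent and identically distributed slots and feedback of finite variance, a learning algorithm that uses only own rates and PU feedback converges almost surely.**

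***Index Terms*—Cognitive Radio, Power Control, Normalized Nash Equilibrium, Uniqueness, Kraft Inequality, Fading, Learning.**

## I. Introduction

In an underlay cognitive radio (CR) network, each CR user chooses its transmit power to raise its own rate, while the total interference at every primary user (PU) must stay below a limit. Zhou, Chang and Copeland [1] study this game when a CR user sees nothing but its own rate and the feedback of the PUs. Their convergence analysis rests on uniqueness of the equilibrium. They argue for uniqueness from *interference non-dominance*, the assumption that each direct signal is stronger than the interference it meets.

There is a gap between what such users know and what the theory asks them to check. The standard uniqueness conditions are matrix conditions on the cross gains, which are exactly the missing information. The users can only see that their rates are high. This suggests the question of this paper: *how high must the rates at an equilibrium be for the users to conclude that it is the only equilibrium?*

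We answer it for the single-band game with common prices, in which the utility depends on the mean powers as in [1, Sec. V]. Let $N$ and $M$ be the numbers of CR users and PUs, and let $\varphi=(1+\sqrt5)/2$. Under fading, rates and signal-to-interference-plus-noise ratios (SINRs) are the effective ones of Definition 1.

1. For $M=1$, a rate vector certifies uniqueness if and only if $2^{-R_j}+2^{-R_k}\le1$ for all $j\ne k$ (Theorem 1).
2. For every $M$, the inequality $\sum_k2^{-R_k}\le1$ certifies uniqueness, and the constant $1$ cannot be raised (Theorem 2).
3. For $M\ge2$, the least common SINR that certifies uniqueness lies in $[N/\varphi^5,\,N/\varphi^5+2]$ (Theorem 3). A second PU thus raises the required rate from one bit/s/Hz to $\log_2N-5\log_2\varphi+O(1/N)$ bit/s/Hz.
4. For $M\ge2$, if the SINR bound is assumed at every feasible profile, the exact threshold is $\frac12\big(1+\sqrt{2\lfloor N^2/4\rfloor/N}\big)$ (Theorem 4).

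The first result supports the uniqueness claim of [1] when there is one PU and every signal exceeds interference plus noise, which is the setting simulated there. The last shows that [1, Th. 3] does not hold in its stated generality. With two PUs, no fixed margin of dominance works for all $N$.

Section II reviews earlier work. Section III gives the model, and Section IV states the problem. Section V contains the uniqueness results. Section VI presents two learning algorithms and their convergence. Section VII gives numerical examples, and Section VIII concludes. The two longer proofs are in the Appendix.

## II. Related Works

Rosen [2] proved that a normalized equilibrium is unique under diagonal strict concavity, a monotonicity property of the marginal utilities on the whole feasible set. Pang, Scutari, Palomar and Facchinei [3] developed the variational inequality approach to CR games with shared interference constraints, and [4] extends it. Their sufficient conditions use matrices built from ratios of cross gains to direct gains. Ghosh, Cottatellucci and Altman [5] treat several PUs. They obtain uniqueness when the interference between CR users is negligible and note that it can fail otherwise. For fading channels, the conditions of [6] are imposed in every channel state. Rate targets enter the conditions of [7], together with the gains, in a power minimization game.

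The closest result in form that we know concerns a different game. For lottery Blotto, Ghosh [8, App. F.11.3] shows that a bound on the winning probabilities at one equilibrium excludes all others.

Several of our tools are borrowed. Lemma 1 verifies, for an effective interference under fading, the scalability property used by Yates [9] and by Sung and Leung [10]. Lemma 3 adapts Scarf's observation, reported by Kehoe [11], that a violation of the weak axiom of revealed preference yields multiple equilibria for a suitable technology. Theorem 4 uses the derivative test for pseudomonotonicity [12]. Convergence of learning under variational stability is a familiar principle [13], and payoff-based learning with shared constraints is analyzed for strongly monotone games in [14].

Our certificates differ from the conditions of [2]–[7] in four ways: 1) they contain no channel gain; 2) apart from Theorem 4, they are checked at a single power profile; 3) they allow any fading law, including Rayleigh fading, where the gain ratios are unbounded; 4) they come with converses. They also cover games that are not monotone (Section VII). They do not contain the earlier conditions, which can hold at low SINR.

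## III. Constrained Power Control Game

### A. System Model

There are $N\ge2$ CR users and $M\ge1$ PUs. User $k$ chooses a power $P_k\in[P_k^-,P_k^+]$, where $0<P_k^-<P_k^+$. The power does not depend on the instantaneous channel state. Let $\mathcal P$ be the product of these intervals. The rate of user $k$ in a slot is

$$r_k=\log_2(1+\mathsf{SINR}_k),\qquad \mathsf{SINR}_k=\frac{G_{kk}P_k}{n_k+\sum_{j\ne k}G_{kj}P_j}.$$

The noise $n_k$ includes the interference from the PUs, and any SINR gap is absorbed in $G_{kk}$. The utility is $U_k(P)=\mathrm E[r_k]$. PU $l$ imposes the constraint $\langle h_l,P\rangle\le C_l$, where $h_{lk}$ is the mean gain from user $k$ to PU $l$. Let $X\subset\mathcal P$ be the set of profiles that meet all $M$ constraints.

*Assumption 1:* The variables $G_{kk}>0$, $G_{kj}\ge0$ and $n_k>0$ have an arbitrary joint distribution with finite mean rates. All $h_{lk}$ are positive, and $\langle h_l,P^-\rangle<C_l$ for every $l$.

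A *network* is any choice of these data that satisfies Assumption 1.

*Remark 1:* In [1], users mix over finitely many power levels, and the uniqueness analysis evaluates the rate at the mean powers. That game is ours with constant gains, $P_k$ being the mean power. The expected rate under independently drawn levels is a different function, which we do not treat.

### B. Quantities Observed by a CR User

*Definition 1:* Put $q_k(P)=\mathrm E[2^{-r_k}]$ and $p_k(P)=1-q_k(P)$. The *effective rate*, *effective SINR* and *effective interference* of user $k$ are

$$R_k=-\log_2q_k,\qquad S_k=p_k/q_k,\qquad I_k=P_k/S_k .$$

User $k$ can estimate all three from its own rates. Without fading, $R_k=r_k$ and $S_k=\mathsf{SINR}_k$. In general, $R_k$ is an effective capacity in the sense of [15]. The marginal utility is observable too:

$$F_k(P):=\ln2\,\frac{\partial U_k}{\partial P_k}=\frac{p_k(P)}{P_k}=\frac1{P_k+I_k(P)}. \tag{1}$$

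The map $F$ is continuously differentiable for positive powers, since the derivatives of the integrand are locally uniformly bounded.

For two positive profiles $P^*$ and $P$, write

$$u_k=P_k/P_k^*,\qquad a=\max_k(u_k-1)_+,\qquad b=\max_k(1-u_k)_+ .$$

*Lemma 1:* For every $k$,

$$(1-b)\,I_k(P^*)\le I_k(P)\le(1+a)\,I_k(P^*).$$

The left inequality is strict if $b>0$, and the right one is strict if $a>0$.

*Proof:* In every channel state, $\mathsf{SINR}_k(P)\ge\theta\,\mathsf{SINR}_k(P^*)$ with $\theta=u_k/(1+a)\le1$. This is strict when $a>0$, because $n_k>0$. Multiplying an SINR by $\theta$ changes the fraction $w=\mathsf{SINR}/(1+\mathsf{SINR})$ into $f(w)=\theta w/(1-w+\theta w)$. This function is increasing, and it is convex for $\theta\le1$. Jensen's inequality gives $p_k(P)\ge f(p_k(P^*))$, that is, $S_k(P)\ge\theta S_k(P^*)$. This is the right inequality. For the left one, reverse the inequalities and take $\theta=u_k/(1-b)\ge1$, for which $f$ is concave. ■

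## IV. Nash Equilibrium and Certificates: Problem Statement

*Definition 2:* A profile $P^*\in X$ is an *equilibrium* if there are prices $\lambda_l\ge0$ with $\lambda_l(\langle h_l,P^*\rangle-C_l)=0$ such that each $P_k^*$ maximizes

$$\ln2\;U_k(P_k,P^*_{-k})-P_k\sum\nolimits_l\lambda_lh_{lk}\quad\text{over }[P_k^-,P_k^+].$$

This is Rosen's normalized equilibrium with equal weights, which the common multipliers of [1] are designed to reach. Since $U_k$ is concave in $P_k$ and $X$ is a polytope, the definition is equivalent to

$$\langle F(P^*),P-P^*\rangle\le0\quad\text{for all }P\in X. \tag{2}$$

A continuous map on a nonempty compact convex set always has a solution of (2) [16, Cor. 2.2.5]. Hence an equilibrium exists.

*Definition 3:* An equilibrium $P^*$ is *stable* if $\langle F(P),P-P^*\rangle<0$ for all $P\in X\setminus\{P^*\}$.

By (2), a stable equilibrium is the only equilibrium.

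*Definition 4:* A vector $R\in(0,\infty)^N$ is a *certificate* for $M$ PUs if, in every network with $N$ CR users and $M$ PUs, an equilibrium with effective rates $R$ is the only equilibrium. The *threshold* $s(N,M)$ is the infimum of those $s$ for which every $R$ with $\min_k(2^{R_k}-1)\ge s$ is a certificate.

The problem is to find certificates and to determine $s(N,M)$. Each user can check a common SINR threshold on its own.

## V. Properties of Nash Equilibrium

### A. Comparing Two Profiles

Fix an equilibrium $P^*$, and let $p_k$ and $q_k$ denote their values there. For another profile $P$, put

$$x_k=p_k(u_k-1),\qquad y_k=\frac{F_k(P^*)}{F_k(P)}=p_ku_k+q_k\frac{I_k(P)}{I_k(P^*)}.$$

Then $\langle F(P^*),P-P^*\rangle=\sum_kx_k$ and $\langle F(P),P-P^*\rangle=\sum_kx_k/y_k$.

Suppose that $a,b>0$. Define

$$\hat y_k=\begin{cases}1+x_k-q_kb,&x_k\ge0,\\ 1+x_k+q_ka,&x_k<0,\end{cases}\qquad \Lambda(\omega)=\sum_kx_k\Big(\frac{\omega}{\hat y_k}-1\Big). \tag{3}$$

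Each $\hat y_k$ is positive. By Lemma 1, $y_k>\hat y_k$ if $x_k>0$, and $y_k<\hat y_k$ if $x_k<0$. Whenever $a,b>0$, we let $i$ and $j$ be users with $u_i=1+a$ and $u_j=1-b$. Then

$$\hat y_i-\hat y_j=(1-q_i-q_j)(a+b). \tag{4}$$

*Lemma 2:* Suppose that for every $P\in X$ with $a,b>0$ there is an $\omega>0$ with $\Lambda(\omega)\le0$. Then $P^*$ is stable.

*Proof:* Let $P\in X\setminus\{P^*\}$. By (2), $\sum x_k\le0$, so $b>0$. If $a=0$, then clearly $\sum x_k/y_k<0$. Otherwise,

$$\sum x_k/y_k<\sum x_k/\hat y_k\le\omega^{-1}\sum x_k\le0.\qquad■$$

The next lemma turns a pair of profiles into a counterexample.

*Lemma 3:* Fix the CR channels and $\mathcal P$. Let $P\ne P'$ in $\mathcal P$ satisfy

$$\langle F(P),P'-P\rangle\le0\quad\text{and}\quad\langle F(P'),P-P'\rangle\le0 .$$

For every $M\ge2$, the PUs can be chosen so that both profiles are equilibria.

*Proof:* Take $h_1=F(P)$, $C_1=\langle h_1,P\rangle$, $h_2=F(P')$ and $C_2=\langle h_2,P'\rangle$. Give any further PUs limits that never bind. Both profiles are feasible and satisfy (2). Since $F>0$, the hypotheses exclude $P=P^-$ and $P'=P^-$, so Assumption 1 holds. ■

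### B. One Primary User

*Theorem 1:* A vector $R$ is a certificate for one PU if and only if

$$2^{-R_j}+2^{-R_k}\le1\quad\text{for all }j\ne k. \tag{5}$$

In particular, $s(N,1)=1$. Condition (5) is necessary for every $M$.

*Proof:* Let $P^*$ be an equilibrium that satisfies (5), with price $\lambda^*$. Let $P\neq P^*$ be an equilibrium with price $\lambda$, and write $h=h_1$.

If $P\ge P^*$, the constraint is slack at $P^*$. Then $\lambda^*=0$ and $P^*=P^+$, which is impossible. The case $P\le P^*$ is excluded in the same way. Hence $a,b>0$.

Since $P_i>P_i^*$ and $P_j<P_j^*$, the optimality conditions give

$$F_i(P)\ge\lambda h_i,\quad F_i(P^*)\le\lambda^*h_i,\quad F_j(P)\le\lambda h_j,\quad F_j(P^*)\ge\lambda^*h_j .$$

Both prices are therefore positive, and $y_i\le\lambda^*/\lambda\le y_j$. But (4) and (5) give $y_i>\hat y_i\ge\hat y_j>y_j$, a contradiction.

Conversely, let $q_k=2^{-R_k}$ and $p_k=1-q_k$, with $q_1+q_2>1$. Take constant gains $G_{kk}=G_{12}=G_{21}=1$, and let all other cross gains be zero. Take $n_1=n_2=q_1+q_2-1$ and $n_k=q_k$ for $k\ge3$. Let $P_k^*=p_k$ lie in the interior of its interval, and impose $\sum P_k\le\sum p_k$.

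Every receiver gets total power $1$ at $P^*$. So the rates are $R$, and $F_k=1$ for all $k$. Moving a little power between users 1 and 2 leaves $F$ unchanged, which gives a continuum of equilibria. Further PUs can be added with slack constraints. ■

### C. Several Primary Users

*Theorem 2:* For any $M$, an equilibrium whose effective rates satisfy

$$\sum_{k=1}^N2^{-R_k}\le1 \tag{6}$$

is stable, and hence unique.

*Proof:* See Appendix A. ■

By Theorem 1, no constant larger than $1$ can be used in (6), and for $N=2$ the condition is necessary. Condition (6) also gives $s(N,M)\le N-1$. The true threshold has the same order, with a constant about eleven times smaller.

*Theorem 3:* Let $\varphi^5=(11+5\sqrt5)/2\approx11.09$.

1. For any $M$, an equilibrium with $S_k\ge N/\varphi^5+2$ for all $k$ is stable.
2. If $M\ge2$ and $0<s\le N/\varphi^5$, some network without fading has an equilibrium at which all SINRs equal $s$, and also a second equilibrium.

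Consequently, for all $N\ge2$ and $M\ge2$,

$$N/\varphi^5\le s(N,M)\le N/\varphi^5+2 .$$

*Proof:* Part 1 is proved in Appendix B. For part 2, if $N\le11$ then $s<1$, and Theorem 1 applies.

Let $N\ge12$, $T=N/\varphi^2$ and $m=\lfloor T\rfloor$. For a small $\tau>0$, put

$$P^*=(1,\dots,1),\qquad P'=(T,\underbrace{\varphi,\dots,\varphi}_{m},\underbrace{\tau,\dots,\tau}_{N-1-m}),$$

and let $\mathcal P=[\tau,T]^N$. Take $G_{kk}=1$ and $n_k=\tau$. Give each receiver a single interferer, with gain $1/s-\tau$. The first $m+1$ users hear user $N$, and the others hear user 1. All SINRs at $P^*$ equal $s$.

As $\tau\to0$,

$$\sum_k(P'_k-1)\to T+m\varphi-N<T(1+\varphi)-N=0,$$

where the inequality is strict because $T$ is irrational. Also,

$$\langle F(P'),P'-P^*\rangle\to1-\frac1T+\frac m{\varphi^2}-\frac{(N-1-m)s}{T}.$$

Since $m>T-1$ and $T>\varphi$, the first three terms sum to more than $N/\varphi^4+1/\varphi-1/T>N/\varphi^4$. The subtracted term is less than $(N-T)s/T=\varphi s\le N/\varphi^4$. The limit is therefore positive. The entries of $F(P^*)$ are equal, so Lemma 3 applies for small $\tau$. ■

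### D. Non-Dominance at Every Profile

Theorem 3 uses the rates at one point. The standing assumption of [1] is stronger in kind, since it concerns all the powers that the users may try. Put

$$\sigma_N=\frac12\Big(1+\sqrt{2\lfloor N^2/4\rfloor/N}\Big).$$

*Theorem 4:*

1. For any $M$, if $S_k(P)>\sigma_N$ for all $k$ and all $P\in X$, then the equilibrium is unique and stable.
2. If $M\ge2$ and $0<s<\sigma_N$, some network without fading has two equilibria although $\mathsf{SINR}_k(P)>s$ for all $k$ and all $P\in\mathcal P$.

*Proof:* We first prove an inequality for vectors $v\ne0$ with $\sum v_k=0$. Let $A=\{k:v_k>0\}$, $m=|A|$ and $V=\sum_{k\in A}v_k$. Put $c=\mathbf 1_A-\frac mN\mathbf 1$. Let $e$ have entry $1$ at a largest coordinate of $v$, entry $-1$ at a smallest one, and zeros elsewhere. Then $\langle c,e\rangle=1$, $\|c\|^2=m(N-m)/N$ and $\|e\|^2=2$. The largest eigenvalue of $\frac12(ce^T+ec^T)$ is $\frac12(1+\|c\|\|e\|)$, so

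$$V(v_{\max}-v_{\min})=\langle c,v\rangle\langle e,v\rangle\le\sigma_N\|v\|^2. \tag{7}$$

For part 1, let $P^*$ be an equilibrium and $P\in X\setminus\{P^*\}$. Put $\Delta=P-P^*$ and $\psi(\theta)=\langle F(P^*+\theta\Delta),\Delta\rangle$. Since $\psi(0)\le0$, we get $\psi(1)<0$ once we show that $\psi'<0$ at every zero of $\psi$ in $[0,1]$.

Evaluate all quantities at such a zero. Put $v_k=F_k\Delta_k$, so that $\sum v_k=0$, and put $s=\min_kS_k>\sigma_N$. By (1),

$$\psi'=-\sum_kv_k\big(v_k+q_kI_k'/I_k\big).$$

By Lemma 1, $I_k'/I_k$ lies between the least and the greatest of the relative changes in power, which are the numbers $v_{k'}/p_{k'}$. Since $q_k/p_{k'}\le1/s$, it follows that $v_{\min}/s\le q_kI_k'/I_k\le v_{\max}/s$. Hence, by (7),

$$\psi'\le-\|v\|^2+V(v_{\max}-v_{\min})/s<0 .$$

For part 2, take $A=\{1,\dots,\lfloor N/2\rfloor\}$, define $c$ from $A$ as above, and let $e=(1,0,\dots,0,-1)$. The vector $v=c/\|c\|+e/\|e\|$ is positive exactly on $A$ and gives equality in (7). Choose $s'\in(s,\sigma_N)$ and $0<\tau<1/s'-1/\sigma_N$. Take $G_{kk}=1$ and $n_k=\tau$. The users in $A$ hear only user $N$, and the others hear only user 1, with gain $g=1/s'-\tau$.

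The function $\psi(\theta)=\langle F(\mathbf 1+\theta v),v\rangle$ satisfies

$$\psi(0)=0,\qquad\psi'(0)=(1+1/s')^{-2}(g\sigma_N-1)\|v\|^2>0 .$$

For small $\theta>0$, Lemma 3 therefore applies to $\mathbf 1\pm\theta v$. All SINRs equal $s'$ at $\mathbf 1$, so they exceed $s$ on a small box containing both profiles. ■

*Remark 2:* We have $\sigma_2=1$ and $\sigma_3\approx1.077$. Thus signals that always exceed interference plus noise fail to ensure uniqueness already for three CR users and two PUs.

## VI. Learning Algorithms and Convergence Analysis

The same conditions guarantee that the equilibrium can be found. Below, $[\cdot]_k$ denotes clipping to $[P_k^-,P_k^+]$.

### A. One PU with Exact Measurements

Let $M=1$ and $\langle h,P^+\rangle>C$. Suppose that user $k$ knows $h_k$ and measures $I_k$ exactly. Consider water-filling with a common level:

$$P_k^{t+1}=\big[\nu_t/h_k-I_k(P^t)\big]_k,\quad\text{with }\nu_t\text{ such that }\langle h,P^{t+1}\rangle=C. \tag{8}$$

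The interference at the PU is continuous and nondecreasing in $\nu_t$, so the level can be located by bisection on the PU feedback.

*Theorem 5:* Suppose that an equilibrium $P^*$ has $S_k\ge s>1$ for all $k$. Let $a_t,b_t$ be the values of $a,b$ for $P^t$. From any $P^0\in\mathcal P$, iteration (8) satisfies

$$a_t+b_t\le s^{-t}(a_0+b_0).$$

*Proof:* Since $P^*\ne P^+$, the price $\lambda^*$ is positive and $\langle h,P^*\rangle=C$. So either $P^{t+1}=P^*$, or $a_{t+1},b_{t+1}>0$. In the second case, let $i$ and $j$ attain these two values.

For user $i$, we have $P_i^{t+1}+I_i(P^t)\le\nu_t/h_i$ and $F_i(P^*)\le\lambda^*h_i$. The reverse inequalities hold for user $j$. Multiplying them and using Lemma 1 gives

$$1+p_ia_{t+1}-q_ib_t\le\nu_t\lambda^*\le1-p_jb_{t+1}+q_ja_t .$$

Since $q_i,q_j\le1/(1+s)$, it follows that $a_{t+1}+b_{t+1}\le(a_t+b_t)/s$. ■

### B. Several PUs with Noisy Measurements

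*Assumption 2:* The channel states are independent and identically distributed over slots, and independent of the users' random draws. After each slot, user $k$ sees $r_k$ and a report $\eta_l$ from each PU. Given the past and the current powers $P$, the report has mean $\langle h_l,P\rangle$ and bounded variance. The limits $C_l$ are known.

**Algorithm 1.** Start from any $P^1\in\mathcal P$. At stage $t=1,2,\dots$, user $k$ does the following.

*Step 1:* In each of $t$ probing slots, draw an independent fair sign $\xi_k$, and transmit $P_k^+$ or $P_k^-$ accordingly. Let $\hat h_{lk}$ be the average of $2\xi_k\eta_l/(P_k^+-P_k^-)$.

*Step 2:* Transmit $P_k^t$ for $t^2$ slots. Let $\hat F_k$ and $\hat\eta_l$ be the averages of $(1-2^{-r_k})/P_k^t$ and of $\eta_l$.

*Step 3:* Set

$$P_k^{t+1}=\Big[P_k^t+\frac1t\Big(\hat F_k-\ln t\sum_l\hat h_{lk}(\hat\eta_l-C_l)_+\Big)\Big]_k .$$

*Theorem 6:* Under Assumption 2, if $P^*$ is a stable equilibrium, then $P^t\to P^*$ almost surely. This applies under the hypothesis of Theorem 2, or of part 1 of Theorem 3 or Theorem 4.

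*Proof:* Put $v_l(P)=(\langle h_l,P\rangle-C_l)_+$ and $\Phi_t(P)=F(P)-\ln t\sum_lv_l(P)h_l$. The estimates $\hat h_{lk}$, $\hat F_k$ and $\hat\eta_l$ are conditionally unbiased, with variances $O(1/t)$. So the update direction is $\Phi_t(P^t)+e_t$, where $\mathrm E\|e_t\|=O((1+\ln t)/\sqrt t)$. Hence $\sum_t\|e_t\|/t<\infty$ almost surely. Fix such a sample path.

Let $D_t=\|P^t-P^*\|$. Clipping is nonexpansive and $\|\Phi_t\|=O(1+\ln t)$, so

$$D_{t+1}^2\le D_t^2+\frac2t\langle\Phi_t(P^t),P^t-P^*\rangle+\varepsilon_t,\qquad\sum_t\varepsilon_t<\infty ,$$

with $\varepsilon_t\ge0$. Since $P^*$ is feasible,

$$\langle\Phi_t(P),P-P^*\rangle\le\langle F(P),P-P^*\rangle-\|v(P)\|^2\ln t .$$

Fix $\delta>0$. On the compact set $\{P\in\mathcal P:\|P-P^*\|\ge\delta\}$, the first term on the right is negative wherever $v(P)=0$, by stability. The right side is therefore below a negative constant on this set for all large $t$.

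Since $\sum1/t=\infty$, we get $D_t<\delta$ infinitely often. The steps tend to zero, so every late excursion above $\delta$ starts below $2\delta$. During the excursion, $D_t^2$ rises by at most a tail of $\sum\varepsilon_t$. Thus $\limsup D_t\le2\delta$ for every $\delta>0$. ■

## VII. Numerical Results

Table I evaluates the thresholds. The lower bounds in the last column combine Theorems 3 and 4.

**Table I. Effective SINR thresholds for uniqueness (linear scale)**

| $N$ | $M=1$ | $M\ge2$, bound at every profile | $M\ge2$, bound at one equilibrium |
|---|---|---|---|
| 8 | 1 | 1.5 | between 1.5 and 2.73 |
| 32 | 1 | 2.5 | between 2.88 and 4.89 |
| 128 | 1 | 4.5 | between 11.54 and 13.55 |
| 512 | 1 | 8.5 | between 46.16 and 48.17 |

The first example shows what can go wrong below the threshold. Take $N=120$, $G_{kk}=1$, $n_k=0.001$ and powers in $[0.001,46]$. Users 1 to 46 hear only user 120, and the others hear only user 1, with gain $0.099$. At $P^*=\mathbf 1$, every SINR is 10 dB.

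Let $P'$ give power $46$ to user 1, power $1.6$ to users 2 to 46, and power $0.001$ to the rest. Then $\sum P_k'=118.074<120$, and

$$\langle F(P'),P'-P^*\rangle=\frac{45}{46.001099}+\frac{27}{1.601099}-\frac{73.926}{4.556}\approx1.62>0 .$$

With the two PUs of Lemma 3, both profiles are equilibria. At $P'$, 74 users have an SINR of about $-36.6$ dB. By Theorem 3, an SINR of 11.1 dB at $P^*$ would have excluded any second equilibrium.

The second example shows that the certificates go beyond monotonicity. Take $N\ge6$, $G_{kk}=1$, $G_{k1}=g>0$ for $k\ge2$, and no other cross gains. Let $n_k=\tau$ and $\mathcal P=[\tau,2]^N$, and impose $\langle F(\mathbf 1),P-\mathbf 1\rangle\le0$. Then $\mathbf 1$ is an equilibrium, and it satisfies (6) if $N(g+\tau)\le1$.

Now consider the feasible point $(1,\tau,\dots,\tau)$ and the direction $\Delta=(1,-g/2,\dots,-g/2)$. The derivative of $\langle F,\Delta\rangle$ along $\Delta$ tends to $(N-1)/4-1>0$ as $\tau\to0$. So for small $\tau$, the map $-F$ is not monotone on $X$, however small $g$ is. Rosen's condition with equal weights fails, while Theorems 2 and 6 apply.

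## VIII. Conclusion

In the single-band power control game with common prices, CR users can certify uniqueness from their effective rates alone, under any fading law. With one PU, the exact test is a pairwise Kraft inequality. With several PUs, the full Kraft inequality suffices, and the least common effective SINR is $N/\varphi^5$ up to an additive $2$. For $M\ge2$ and $N\ge3$, a description of all certificates with unequal rates remains open.

## IX. Appendix

We use the notation of Section V-A, with $a,b>0$, and verify the hypothesis of Lemma 2. For $\omega,c>0$ and $x>-c$, expanding both sides shows that

$$x\Big(\frac{\omega}{c+x}-1\Big)=(\sqrt\omega-\sqrt c)^2-\frac{(c+x-\sqrt{\omega c})^2}{c+x}. \tag{9}$$

### A. Proof of Theorem 2

Take $\omega=1$. Put $Q=1-q_i-q_j$, $Y=\hat y_i$ and $Z=\hat y_j$. Then $Q\ge\sum_{k\ne i,j}q_k$ by (6), and $Y-Z=Q(a+b)$ by (4). Write

$$\Lambda(1)=-\kappa+\sum_{k\ne i,j}\gamma_k,\qquad\gamma_k=x_k\Big(\frac1{\hat y_k}-1\Big),$$

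$$\kappa=p_ia\Big(1-\frac1Y\Big)-p_jb\Big(1-\frac1Z\Big). \tag{10}$$

Substituting $p_i=(Y-1+b)/(a+b)$ and $p_j=(1+a-Z)/(a+b)$ gives

$$\kappa=\frac a{a+b}\frac{(Y-1)^2}{Y}+\frac b{a+b}\frac{(Z-1)^2}{Z}+\frac{Qab}{YZ}\ge0. \tag{11}$$

If $N=2$, we are done. Otherwise $Q>0$, and it suffices to prove $\gamma_k\le q_k\kappa/Q$ for every $k\ne i,j$. This is clear if $x_k=0$.

*Users with $x_k>0$.* Here $\hat y_k\ge p_ku_k$ and $1-\hat y_k\le q_kb$. Since $Y\le1+a$,

$$\gamma_k=\frac{x_k}{\hat y_k}(1-\hat y_k)\le\frac a{1+a}\,q_kb\le\frac{q_kab}{Y}.$$

So we need $\kappa\ge Qab/Y$. If $Z\le1$, this follows from (11). If $Z>1$, then

$$(Y-1)^2=\big(Z-1+Q(a+b)\big)^2\ge4(Z-1)Q(a+b).$$

As $b<1<Z$, the first term of (11) is at least $Qab(Z-1)/(YZ)$. Adding the last term gives $Qab/Y$.

*Users with $x_k<0$, when $YZ\le1$.* We have $|x_k|\le b$ and $1-1/\hat y_k\le\hat y_k-1\le q_ka$. Hence $\gamma_k\le q_kab$, while $\kappa\ge Qab$ by (11).

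*Users with $x_k<0$, when $YZ>1$.* Now $Y>1$, and with $\beta_k=1+q_ka$,

$$Y^2=YZ+YQ(a+b)>1+Qa\ge\beta_k .$$

By (9),

$$\gamma_k\le(\sqrt{\beta_k}-1)^2\le(\beta_k-1)\big(1-1/\sqrt{\beta_k}\big)\le q_ka(1-1/Y).$$

So we need $\kappa\ge Qa(1-1/Y)$. If $Z\le1$, this follows from (10) and $p_i\ge Q$. If $Z>1$, then (10) and $Z\le Y$ give $\kappa\ge(p_ia-p_jb)(1-1/Y)$, and $p_ia-p_jb=Qa+Z-1\ge Qa$. ■

### B. Proof of Theorem 3, Part 1

Put $s=N/\varphi^5+2$, $q=1/(1+s)$ and $p=1-q=sq$. Then $q_k\le q$ for all $k$, and $N<11.1(s-2)$. Define

$$T=1+a,\qquad z=T/s,\qquad\alpha=1-qb\ge p,\qquad\beta=1+qa=p(1+z).$$

We have $\hat y_k\ge\alpha+x_k$ if $x_k>0$, and $\hat y_k\le\beta+x_k$ if $x_k<0$. Replacing $\hat y_k$ by these bounds can only increase the corresponding term of $\Lambda$. Also, $x_i\ge pa$ and $|x_j|\ge pb$.

*Case 1: $z\le3$.* Put $\mu=(\sqrt\beta+\sqrt\alpha)/2$, $d=(\sqrt\beta-\sqrt\alpha)/2$ and $\omega=\mu^2$. Note that $p(a+b)=s(\beta-\alpha)=4s\mu d$. Apply (9) to every term, and keep the subtracted squares only for $i$ and $j$:

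$$\Lambda(\omega)\le Nd^2-W,\qquad W=\frac{(x_i-d\sqrt\alpha)^2}{\alpha+x_i}+\frac{(|x_j|-d\sqrt\beta)^2}{\beta-|x_j|}.$$

Let $\theta=(p(a+b)-2\mu d)/(2+a-b)$. Then $0<\theta\le1$, because $s>2$ and $b<1$. The inequality $A^2/B\ge2\theta A-\theta^2B$, valid for $B>0$, gives

$$W\ge2\theta\,(x_i+|x_j|-2\mu d)-\theta^2(\alpha+\beta+x_i-|x_j|).$$

The right side increases in $x_i$ and in $|x_j|$. Replacing them by $pa$ and $pb$ yields

$$W\ge\frac{4\mu^2d^2(2s-1)^2}{2+a-b}\ge d^2\,p\,(2s-1)^2\,\frac{(1+\sqrt{1+z})^2}{1+sz}.$$

On $[0,3]$, the concave function $(1+\sqrt{1+z})^2$ is at least $9(1+sz)/(1+3s)$, since this holds at both endpoints. Hence

$$\frac W{d^2}\ge\frac{9s(2s-1)^2}{(s+1)(3s+1)}>11.1(s-2)>N .$$

After clearing denominators, the middle inequality reads $s(2.7s^2-13.8s+86.7)+22.2>0$. It holds because the quadratic has negative discriminant. Thus $\Lambda(\omega)<0$.

*Case 2: $z>3$.* Put

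$$w=\Big(\frac{2z}{z+1}\Big)^2\in\Big(\frac94,4\Big),\qquad\omega=pw,\qquad g=\Big(\frac{z-1}{z+1}\Big)^2 .$$

Then $g=(\sqrt w-1)^2=1-w/z$. If $x_k>0$, then $\hat y_k\ge p+x_k$, so the term of user $k$ is at most $pg$ by (9). For user $i$, we have $\hat y_i\ge pT$ and $T>6>w$. Its term is therefore at most

$$-pa(1-w/T)\le-p(T-5). \tag{12}$$

Suppose first that $qz>2$, that is, $z>2(s+1)$. Every term other than that of $i$ is less than $1$, because $pg<1$, and $|x_k|<1$ when $x_k<0$. Moreover,

$$p(T-5)>2s^2-5>12(s-2)>N .$$

So $\Lambda(\omega)<0$.

Suppose now that $qz\le2$. We claim that a user with $x_k<0$ also contributes at most $pg$. Write $y=\hat y_k$. The term is $|x_k|(1-\omega/y)$, so we may assume $y>\omega$. From $|x_k|=1+q_ka-y$ and $y\ge q_kT$, we get

$$|x_k|\le\beta-y\quad\text{and}\quad|x_k|\le1-y/T .$$

- If $y\le pz$, the term is at most $(1-y/T)(1-\omega/y)$. This function increases up to $\sqrt{\omega T}$, and $pz\le\sqrt{\omega T}$ because $qz\le w$. Its value at $pz$ is $pg$.
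- If $y\ge pz$, the term is at most $(\beta-y)(1-\omega/y)$. This function decreases beyond $\sqrt{\omega\beta}$, and $pz\ge\sqrt{\omega\beta}$ because $z\ge3$. Its value at $pz$ is again $pg$.

This proves the claim.

Finally, on $z>1$ the function $g/z$ is largest where $z^2-4z-1=0$, that is, at $z=\varphi^3$. There $(z-1)/(z+1)=1/\varphi$, so $g\le z/\varphi^5$ for all $z>1$. Together with (12), this gives

$$\Lambda(\omega)\le p\big(Nz/\varphi^5-sz+5\big)=p(5-2z)<0.\qquad■$$
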